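# A Short Proof of Strong Consistency in Robust Nonparametric Generalized Regression

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the strong consistency theorem of Bianco, Boente and Sombielle for local $M$-estimators with fixed design. It holds under their conditions on the weights and the loss, with their conventions that the loss is nonnegative and uncentred. The appeal to a strong law for weighted sums is replaced by computing the mean of one product. The same computation confines the estimators to a compact set and handles estimators defined by a score function with nonnegative weights. Centred losses are covered under a local moment condition, and an example shows that this condition cannot be omitted.

**Key words and phrases:** fixed design; local $M$-estimators; nonparametric generalized regression; strong consistency

**Running Title:** Consistency of local $M$-estimators

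## 1 Introduction

In generalized regression, the covariates act on the response through a parameter of its distribution, such as a Poisson or Gamma mean. When no parametric form is assumed for this dependence, the parameter is estimated from nearby observations, and a few outliers among them can spoil a local average. Bianco, Boente and Sombielle [1] therefore proposed minimizing a locally weighted robust loss, or solving a locally weighted score equation. Their basic result, Theorem 3.1 of [1], states that the minimizers are strongly consistent. The aim of this paper is to simplify its proof. Their limit laws, which build on consistency, are not revisited.

The usual approach to such theorems goes back to [9] and [7]. One bounds the loss from below near each wrong parameter value, applies a strong law of large numbers to the bound, and concludes by compactness. A short version for identically distributed data was given by [4]. Triangular arrays with equal weights were treated by [2], using a strong law for arrays. With local weights, the substantial step is the strong law, which [1] take from Theorem 4 of [6]. Laws of this kind are classically proved by truncating the variables, applying an exponential inequality to the truncated parts and controlling what remains (see [5] and [8]).

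We keep the neighbourhood argument of [9] and [7] and shorten the probabilistic step. That step only has to show that a weighted sum $S_n$, whose mean has a negative limit, eventually stays below a negative constant. Scale the limit to be $-3$ and let $z_{ni}$ be the terms of $S_n\log n$. We show that, almost surely, for large $n$,
$$n^{S_n}\le\prod_{i=1}^n(1+z_{ni}+z_{ni}^2)\le n^{-1}.$$
The product is always positive and its mean involves only two moments, so nothing has to be truncated or recentred. No concentration inequality or law of large numbers is quoted, and bounded and unbounded losses are treated together.

The use of such a product is borrowed from Proposition 2.1 of [3], where the factors $1+z+z^2/2$ serve to analyse a robust estimator of a mean. The inequality $e^z\le1+z+z^2$ for $z\le 1$ and our bound on the largest summand are standard tools for weighted sums. In a related spirit, [10] obtain consistency from nonnegative statistics with controlled means. Our auxiliary lemma is a one-sided strong law, and we claim no novelty for its statement. The contribution is the short and complete route to the theorem.

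Section 2 defines the estimators and Section 3 states the assumptions and results. Section 4 examines the centring of the loss. All proofs are in the Appendix; the main theorem needs only Lemma 5.1 and inequality (5).

## 2 The estimators

Let $Y_1,Y_2,\dots$ be independent, with $Y_i\sim F(\cdot,g(\mathbf x_i))$. The $\mathbf x_i$ are fixed points of a compact subset of $\mathbb R^d$, and $g$ takes values in $\tau\subset\mathbb R$. Fix a point $\mathbf x$, put $\theta=g(\mathbf x)$ and let $Y\sim F(\cdot,\theta)$. Given deterministic weights $w_{ni}=w_{ni}(\mathbf x)$, write
$$S_n(f)=\sum_{i=1}^n w_{ni}f(Y_i),\qquad \delta_n=\max_{1\le i\le n}|w_{ni}|.$$

For a loss $\rho:\mathbb R\times\tau\to[0,\infty)$, let $\gamma_n(t)=S_n(\rho(\cdot,t))$. The first family consists of the estimators $g_n=g_n(\mathbf x)\in\tau$ such that
$$\gamma_n(g_n)-\inf_{t\in\tau}\gamma_n(t)\xrightarrow{a.s.}0. \tag{1}$$
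For a score $\Psi:\mathbb R\times\tau\to\mathbb R$, let $\lambda_n(t)=S_n(\Psi(\cdot,t))$. The second family consists of the solutions of
$$\lambda_n(g_n)=0. \tag{2}$$

A centring term $a(y)$ may be subtracted from the loss to make it integrable, without affecting (1). The convention in [1] is $a\equiv0$, but we keep $a$ in the notation. For nonempty $U\subset\tau$, set
$$\rho_U(y)=\inf_{t\in U}\rho(y,t)-a(y),\qquad \rho_t=\rho_{\{t\}}.$$
Open sets and neighbourhoods are taken relative to $\tau$.

## 3 Consistency

Two vector spaces of measurable functions allow us to state the assumptions briefly.

- $f\in\mathcal M$ means that $\sup_i\mathbb E|f(Y_i)|^p<\infty$ for some $p>2$.
- $f\in\mathcal C$ means that $\mathbf u\mapsto\int f(y)\,dF(y,g(\mathbf u))$ is finite and continuous at $\mathbf x$.

A measurable function lying between two members of $\mathcal M$ belongs to $\mathcal M$. We retain the labels of [1].

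### Conditions on the weight function

**W1.** (i) $\sum_i w_{ni}\to1$. (ii) $\sum_i|w_{ni}|\,\mathbb I_{\{\|\mathbf x_i-\mathbf x\|>\eta\}}\to0$ for every $\eta>0$. (iii) $\sum_i|w_{ni}|\le M<\infty$ for all $n$.

**W2.** $\delta_n\to0$.

**W3.** $\delta_n^2\,n\log\log n\to0$.

**W4.** $\delta_n\log n\to0$.

**W5.** The weights are nonnegative.

Note that **W3** implies **W4**, which implies **W2**.

### Conditions on the loss function $\rho$

**A1.** Each $\rho(\cdot,t)$ is measurable, and $\rho$ is separable in Doob's sense.

**A2.** The function $a$ is measurable and $\gamma(t)=\mathbb E\rho_t(Y)$ is finite for all $t\in\tau$.

**A3.** Almost surely, $\rho(Y,\cdot)$ is lower semicontinuous.

**A4.** $\gamma(t)>\gamma(\theta)$ whenever $t\ne\theta$.

**A6.** $\rho_t\in\mathcal M$ for all $t\in\tau$.

**A7.** $\rho_U\in\mathcal C$ for all nonempty $U\subset\tau$.

**A8.** For some compact $C\subset\tau$, either $C=\tau$ or $\mathbb E\rho_{\tau\setminus C}(Y)>\gamma(\theta)$.

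Condition **A1** serves only to make infima over open sets measurable. In [1], **A8** is imposed along sequences of compact sets converging to $\tau$; one set is enough here. To include centred losses, we also use the following condition.

**A6′.** **A6** holds, and each $t\ne\theta$ has an open neighbourhood $V$ with $\rho_V\in\mathcal M$.

When $a\equiv0$, **A6′** is equivalent to **A6**, because $0\le\rho_V\le\rho_t$.

### Conditions on the function $\Psi$

Here $\tau$ is locally compact, for instance an interval, and $t\to\infty$ refers to its one-point compactification.

**B1.** Each $\Psi(\cdot,t)$ is measurable, and $\Psi$ is separable in Doob's sense.

**B2.** For each $t$, $\Psi(Y,\cdot)$ is almost surely continuous at $t$.

**B3.** $\lambda(t)=\mathbb E\Psi(Y,t)$ is finite on $\tau$, and $\theta$ is its only zero.

**B4.** There is a continuous $b:\mathbb R\to\mathbb R$ with $\inf_\tau b>0$ such that $H=\sup_{t\in\tau}|\Psi(Y,t)|/b(t)$ is integrable. If $\tau$ is not compact, then also
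$$\liminf_{t\to\infty}\frac{|\lambda(t)|}{b(t)}\ge1,\qquad \mathbb E\limsup_{t\to\infty}\frac{|\Psi(Y,t)-\lambda(t)|}{b(t)}<1.$$

For an open neighbourhood $U$ of $t$ and a compact $C\subsetneq\tau$, put
$$\omega_{t,U}(y)=\sup_{s\in U}|\Psi(y,s)-\Psi(y,t)|,\qquad v_C(y)=\sup_{s\in\tau\setminus C}\frac{|\Psi(y,s)-\lambda(s)|}{b(s)}.$$

**B6.** All the functions $\Psi(\cdot,t)$, $\omega_{t,U}$ and $v_C$ belong to $\mathcal M$.

**B7.** The same functions belong to $\mathcal C$.

The first two results correspond to Lemma 3.1 and Theorem 3.1 of [1].

**Lemma 3.1.** *Let $g_n$ satisfy (1), and assume **W1**, **W5**, **A1**, **A2**, **A7** and **A8**. Suppose that either*

*i) **W3** and **A6** hold, and $a\equiv0$ or, more generally, $\rho_{\tau\setminus C}\in\mathcal M$; or*

*ii) **W4** holds and $\rho$ is bounded.*

*Then, for some compact $K\subset\tau$,*
$$\mathbb P(g_n\in K\text{ for all large }n)=1. \tag{3}$$

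**Theorem 3.1.** *Let $g_n$ satisfy (1), and let (3) hold for some compact $K\subset\tau$. Assume **W1**, **W5**, **A1** to **A4** and **A7**. Suppose that either*

*i) **W3** and **A6** hold with $a\equiv0$ or, more generally, **W3** and **A6′** hold; or*

*ii) **W4** holds and $\rho$ is bounded.*

*Then $g_n(\mathbf x)\xrightarrow{a.s.}g(\mathbf x)$.*

**Remark 3.1.** Case ii) is the variant given in Remark 3.1 of [1]. In case i), the proof uses **W3** only through $\delta_n=O(n^{-1/2})$, so the iterated logarithm can be dropped.

The next result is Theorem 3.3 of [1] in the case of a unique zero, together with its bounded variant. We list **W5**, which in [1] is part of the definition of the estimator but is not repeated in that theorem.

**Theorem 3.2.** *Let $\tau$ be locally compact and let $g_n$ satisfy (2). Assume **W1**, **W5**, **B1** to **B4** and **B7**. Suppose that either **W3** and **B6** hold, or **W4** holds and $\Psi$ is bounded. Then $g_n(\mathbf x)\xrightarrow{a.s.}g(\mathbf x)$.*

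## 4 The centring term

For the usual robust losses, **A6** implies **A6′** whatever $a$ is. Indeed, suppose that $\rho(y,s)\ge\rho(y,t)-c$ for all $y$ and all $s$ in a neighbourhood $V$ of $t$. Then $\rho_t-c\le\rho_V\le\rho_t$. This covers $|y-t|$, Huber's loss, and the robustified deviances of [1], which are a bounded function plus a continuous function of $t$.

In general, however, absorbing $a$ into $\rho$ destroys nonnegativity, and **A6** no longer controls the moments of $\rho_U(Y_i)$. These are the variables to which Lemma 6.2 of [1] applies the strong law. The following result shows that Theorem 3.1 of [1] is false if it is read with an arbitrary centring term and **A6** alone.

**Proposition 4.1.** *There are a model with compact $\tau$, weights, a positive loss and a centring term satisfying **W1** to **W5**, **A1** to **A4**, **A6** and **A7**, for which every sequence satisfying (1) almost surely fails to converge to $g(\mathbf x)$.*

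## 5 Appendix

### 5.1 Proofs of the results in Section 3

We use the inequality
$$e^z\le1+z+z^2,\qquad z\le1. \tag{4}$$
For $|z|\le1$, the exponential series gives $e^z-1-z\le(e-2)z^2$. For $z<-1$, the right side of (4) exceeds $1$.

**Lemma 5.1.** *Assume **W1**, and let $D\in\mathcal C$ satisfy $\mathbb ED(Y)<0$. Suppose that either i) **W3** holds and $D\in\mathcal M$, or ii) **W4** holds and $D$ is bounded. Then $\limsup_n S_n(D)<0$ almost surely.*

**Proof.** Rescale $D$ so that $\mathbb ED(Y)=-3$. In both cases, $L=\sup_i\mathbb ED(Y_i)^2<\infty$ and $\delta_n\log n\to0$. The numbers $\mathbb ED(Y_i)$ are bounded, and they are close to $-3$ when $\mathbf x_i$ is close to $\mathbf x$. Splitting the sum according to whether $\|\mathbf x_i-\mathbf x\|\le\eta$, we get from **W1** that $\mathbb ES_n(D)\to-3$.

Put
$$z_{ni}=w_{ni}D(Y_i)\log n,\qquad P_n=\prod_{i=1}^n(1+z_{ni}+z_{ni}^2).$$
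The factors are positive and independent. Since $1+z\le e^z$ and $\sum_i w_{ni}^2\le M\delta_n$,
$$\mathbb EP_n\le\exp\Big\{\big(\mathbb ES_n(D)+LM\delta_n\log n\big)\log n\Big\}=n^{-3+o(1)}.$$
Thus $\sum_n nP_n$ has finite mean. Almost surely, therefore, $P_n\le1/n$ for large $n$.

Next, $\max_{i\le n}|z_{ni}|\to0$ almost surely. In case ii), this follows from **W4**. In case i), take $p>2$ as in the definition of $\mathcal M$, and $1/p<\alpha<1/2$. The series $\sum_i|D(Y_i)/i^\alpha|^p$ has finite mean, so $D(Y_i)=O(i^\alpha)$ almost surely. Hence $\max_{i\le n}|z_{ni}|=O(n^{\alpha-1/2}\log n)$.

By (4), almost surely for large $n$,
$$n^{S_n(D)}=\prod_{i=1}^n e^{z_{ni}}\le P_n\le n^{-1},$$
that is, $S_n(D)\le-1$. □

Call a set $U$ *avoided* if, almost surely, $g_n\in U$ for only finitely many $n$. For nonempty open $U$, let
$$D_U=\rho_\theta-\rho_U=\rho(\cdot,\theta)-\inf_{t\in U}\rho(\cdot,t).$$
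This function belongs to $\mathcal C$ by **A7**, and it is bounded if $\rho$ is. By **W5**,
$$g_n\in U\quad\Longrightarrow\quad S_n(D_U)\ge\gamma_n(\theta)-\gamma_n(g_n)\ge\inf_{t\in\tau}\gamma_n(t)-\gamma_n(g_n). \tag{5}$$
Under (1), the last expression tends to $0$ almost surely. So $U$ is avoided whenever Lemma 5.1 applies to $D_U$.

**Proof of Lemma 3.1.** Take $K=C$ from **A8**. We may assume that $U=\tau\setminus C$ is nonempty, and then $\mathbb ED_U(Y)<0$. In case i), $\rho_U\in\mathcal M$, either by hypothesis or because $0\le\rho_U\le\rho_t$ for any $t\in U$. Hence $D_U\in\mathcal M$. In both cases Lemma 5.1 applies, and $U$ is avoided. □

**Proof of Theorem 3.1.** Fix $t\ne\theta$ and let $U_k=\tau\cap(t-1/k,t+1/k)$. The variables $\rho_{U_k}(Y)$ are integrable by **A7**, and they increase almost surely to $\rho_t(Y)$ by **A3**. Monotone convergence and **A4** give
$$\mathbb ED_{U_k}(Y)\longrightarrow\gamma(\theta)-\gamma(t)<0.$$
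In case i), take $V$ from **A6′**. For large $k$ we have $\rho_V\le\rho_{U_k}\le\rho_t$, so $D_{U_k}\in\mathcal M$. In case ii), $D_{U_k}$ is bounded. By Lemma 5.1 and (5), every $t\ne\theta$ has an avoided open neighbourhood.

For each integer $m\ge1$, finitely many of these neighbourhoods cover the compact set $\{t\in K:|t-\theta|\ge1/m\}$. Together with (3), this gives $g_n\to\theta$ almost surely. □

**Proof of Theorem 3.2.** Suppose that Lemma 5.1 applies to $D$ and that, for each $s\in U$, there is a real number $c(s)$ with $D\ge c(s)\Psi(\cdot,s)$. Then $U$ is avoided, since $g_n\in U$ implies $S_n(D)\ge c(g_n)\lambda_n(g_n)=0$. The two choices of $D$ below lie in $\mathcal C$ by **B7**. They lie in $\mathcal M$ under **B6**, and they are bounded if $\Psi$ is.

Let $t\ne\theta$ and $\sigma=\operatorname{sign}\lambda(t)$. We have $\omega_{t,U}(Y)\le2H\sup_Ub$. By **B2**, **B3** and dominated convergence, $\mathbb E\omega_{t,U}(Y)<|\lambda(t)|$ for a small open neighbourhood $U$ of $t$. The function $D=\omega_{t,U}-\sigma\Psi(\cdot,t)$ then has $\mathbb ED(Y)<0$, and $D\ge-\sigma\Psi(\cdot,s)$ for $s\in U$. So $U$ is avoided.

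If $\tau$ is not compact, choose $\kappa<1$ larger than the last expectation in **B4**. Let $C$ run through an increasing sequence of compact sets whose interiors cover $\tau$. Since $v_C(Y)\le H+\mathbb EH$, dominated convergence and **B4** yield a set $C$ with
$$\mathbb Ev_C(Y)<\kappa\le|\lambda(s)|/b(s)\qquad\text{for all }s\in\tau\setminus C.$$
Then $D=v_C-\kappa$ has $\mathbb ED(Y)<0$, and $D\ge-\operatorname{sign}(\lambda(s))\,\Psi(\cdot,s)/b(s)$ for these $s$. So $\tau\setminus C$ is avoided.

Thus (3) holds, with $K=C$ or $K=\tau$, and the last paragraph of the preceding proof applies. □

### 5.2 Proof of the result in Section 4

**Proof of Proposition 4.1.** Take $\tau=[-1,1]$, $g\equiv-1$, $x_i=1/i$ and $x=0$. Give weight $1/k_n$ to each of the $k_n=\lceil n^{3/5}\rceil$ nearest neighbours of $x$, that is, to the indices $n-k_n<i\le n$. Then **W1** to **W5** hold. Let the responses be positive integers with $\mathbb P(Y\ge j)=j^{-3/2}$, and set
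$$\rho(y,t)=2+t+|y|\,\mathbb I_{\{ty\ne1\}},\qquad a(y)=|y|.$$
Thus $\rho_t(y)=2+t-|y|\,\mathbb I_{\{ty=1\}}$.

The loss is lower semicontinuous in $t$, and the rationals form a separating set, so **A1** and **A3** hold. Each $\rho_t$ is bounded, which gives **A2** and **A6**. Condition **A7** holds because $g$ is constant, $|\rho_U(Y)|\le3+Y$ and $\mathbb EY<\infty$. Finally, $\gamma(t)=2+t$ except at the points $t=1/j$, where
$$\gamma(1/j)=2+1/j-j\,\mathbb P(Y=j)>1=\gamma(-1).$$
This proves **A4**.

The independent events $\{Y_n\ge3k_n\}$ have probabilities of order $n^{-9/10}$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur. For each such $n$,
$$\gamma_n(1/Y_n)-S_n(a)\le3-Y_n/k_n\le0,$$
whereas $\gamma_n(t)-S_n(a)=2+t\ge1$ for all $t\in[-1,0]$. Hence any sequence satisfying (1) is almost surely positive infinitely often, and does not converge to $-1$. □
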